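# Tracking Join Sizes over Distributed Insertion Streams with $O(k\epsilon^{-2}\log N)$ Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

A coordinator must continuously estimate the join size of two relations whose tuples arrive at $k$ remote sites. Even for self-joins, the communication cost of this task has been known only up to polylogarithmic factors. We give a protocol that sends $O(k\epsilon^{-2}\log N)$ bits in expectation on any insertion-only stream of $N$ updates fixed in advance. At each fixed time, with probability at least $0.9$, its error is at most $\epsilon$ times the product of the relations' $L_2$ norms. The protocol uses shared randomness and two-way communication, and sites keep exact local counts. We prove a matching lower bound when $\epsilon$ is below an absolute constant, $N\ge(k/\epsilon)^3$, and the domain is polynomially large. In the same range, protocols in which the coordinator never sends messages need an extra factor of $\Omega(\log(1/\epsilon))$.

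## 1 Introduction

Monitoring systems often have to correlate data observed in different places. A network operator may want to know how strongly the traffic at one group of routers overlaps with the alarms raised at another, or how skewed the overall traffic has become. These are join-size and self-join-size queries. They must be answered *continuously*, over *distributed* data, and an *approximate* answer usually suffices.

A single evaluation of such a query is well understood: every site ships a randomized sketch [1, 2]. Continuous tracking is harder because no site can tell by itself when the answer has changed. Updates that look negligible at every site may all hit the same few values and double the self-join size. We determine how much this difficulty costs.

**Prior Work.** Cormode and Garofalakis [8] introduced sketch-based tracking of distributed joins. For error parameter $\epsilon$ and failure probability $\delta$, they state a cost of $O(\sqrt k\,\epsilon^{-3}\log(k/\delta)\log N)$ *per site*. Later theory concentrated on self-joins over insertion-only streams. Cormode, Muthukrishnan and Yi [9] obtained a total cost of $\tilde O(k^2/\epsilon+k^{3/2}/\epsilon^3)$. Woodruff and Zhang [17] obtained $\tilde O(k\,\mathrm{poly}(1/\epsilon))$ and proved that one evaluation needs $\Omega(k/\epsilon^2)$ bits.

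The closest result to ours is the $\tilde O(k/\epsilon^2)$ protocol of Huang, Xiong, Zhu and Wei [10], which is also correct with constant probability at each fixed time. For domain size $n$ and $N=\mathrm{poly}(n)$, the bound for its heavy-hitter subroutine is $O(k\epsilon^{-2}\log^3 n)$, and the reduction to that subroutine adds further logarithms. Recent work treats adaptive inputs and other frequency moments [13, 16], again up to polylogarithmic factors.

**Our Contributions.** All results concern insertion-only streams fixed in advance, and expected communication in bits.

- **Tracking Without Polylogarithmic Overhead.** With shared randomness and two-way communication, we track joins and self-joins using $O(k\epsilon^{-2}\log N)$ bits, with success probability $0.9$ at each fixed time (Theorem 3.1). There is no hidden dependence on $\log k$, $\log(1/\epsilon)$, the word size or the domain size. The main new tool detects the growth of a distributed $L_2$ norm with $O(k)$ bits in total.

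- **A Matching Lower Bound.** For small $\epsilon$, $N\ge(k/\epsilon)^3$ and a polynomially large domain, $\Omega(k\epsilon^{-2}\log N)$ bits are necessary (Theorem 5.1). This extends the one-shot bound of [17] across scales.

- **The Need for Feedback.** The schemes of [8, 17] need no messages from the coordinator after setup. In the same parameter range, any such scheme needs $\Omega(k\epsilon^{-2}\log(1/\epsilon)\log N)$ bits (Theorem 5.3).

We optimize communication only. Unlike [8], we do not bound space or update time at the sites, and we do not treat multi-joins or deletions.

## 2 Preliminaries

**System Architecture.** There are $k\ge2$ sites and a coordinator, all sharing a random string. The stream has at most $N\ge 2$ updates and is independent of that string. Each update inserts one value from a domain $[U]$ into one of two relations at one site.

The site that receives an update may contact the coordinator. The coordinator may then exchange messages with sites of its choice, one at a time, before the next update arrives. There is no global clock: a party observes only its own updates and messages. Messages are nonempty bit strings, and a broadcast is charged once per site. When subprotocols run concurrently, each message carries a tag naming its subprotocol. Acknowledgments, and relaying through the coordinator, cost a constant factor.

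**Problem Formulation.** Let $x_j(t),y_j(t)$ be the frequency vectors of the two relations at site $j$ after $t$ updates, and let $x=\sum_jx_j$ and $y=\sum_jy_j$. A protocol *$\epsilon$-tracks* the join if, for every stream and every $t$, its output is within $\epsilon\|x(t)\|\|y(t)\|$ of $\langle x(t),y(t)\rangle$ with probability at least $0.9$. Inserting each value into both relations gives the self-join $\|x\|^2$ with relative error $\epsilon$.

We write $a\lesssim b$ for $a=O(b)$ with an absolute constant, and $\log$ for $\log_2$. We often use that nonnegative vectors satisfy
$$\sum_i\|v_i\|^2\le\Big\|\sum_iv_i\Big\|^2. \tag{1}$$

**Randomized Sketching and Rounding.** A *sign vector* $\xi$ has independent uniform $\pm1$ entries. As in [2],
$$\mathbb E\langle\xi,v\rangle\xi=v,\qquad \mathbb E\langle\xi,v\rangle^2=\|v\|^2,\qquad \mathbb E\langle\xi,v\rangle^4\le3\|v\|^4.$$
To *round $c$ with step $\Delta$* is to replace it at random by an adjacent multiple of $\Delta$, keeping the mean equal to $c$. The variance is at most $\Delta^2/4$, and the result takes $O(1+|c|/\Delta)$ bits in unary. Rounding sketches to save bits is a known device; see, for example, [11].

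We also need a maximal inequality of the kind proved in [6].

**Lemma 2.1.** *If $0=h_0\le h_1\le\dots\le h_n$ coordinatewise, then $\mathbb E\max_i\langle\xi,h_i\rangle^2\lesssim\|h_n\|^2$.*

*Proof.* Scale so that $\|h_n\|=1$. Let $\phi_a(i)$ be the least $i'$ with $\lfloor2^a\|h_{i'}\|^2\rfloor=\lfloor2^a\|h_i\|^2\rfloor$. Then $h_{\phi_0(i)}\in\{0,h_n\}$, and $h_{\phi_a(i)}=h_i$ for large $a$. For $a\ge1$, the differences $h_{\phi_a(i)}-h_{\phi_{a-1}(i)}$ take at most $2^a+1$ values. By (1), each has squared norm at most $2^{1-a}$. Their largest absolute inner product with $\xi$ therefore has $L_4$ norm at most $(3(2^a+1)4^{1-a})^{1/4}\lesssim2^{-a/4}$. Sum over $a$. ∎

## 3 Our Tracking Solution

Our result covers any fixed bilinear query. The equi-join is the case $M=I$.

**Theorem 3.1.** *Let $0<\epsilon\le1/2$, and let $M$ be a matrix of spectral norm at most $1$ known to all parties. In the model of Section 2, there is a protocol with expected communication $O(k\epsilon^{-2}\log N)$ bits whose output at each fixed time is within $\epsilon\|x\|\|y\|$ of $x^{\mathsf T}My$ with probability at least $0.9$.*

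We refresh the answer whenever the unreported updates reach about an $\epsilon$ fraction of the current norm. This can happen $\epsilon^{-2}$ times while the norm doubles. Both detecting the moment and performing the refresh must therefore cost $O(1)$ amortized bits per site. Detection is provided by the next theorem.

**Theorem 3.2.** *For each $\tau>0$ there is a protocol $\mathrm{Alarm}(\tau)$ that watches a distributed insertion stream $f$ with $f(0)=0$. It fires at most once, and informs all sites when it does. It always uses $O(k)$ bits, and for every $t$,*
$$\Pr[\text{fired by }t]\lesssim\|f(t)\|^2/\tau, \tag{A1}$$
$$\Pr[\text{not fired by }t]\le(\tau/\|f(t)\|^2)^3. \tag{A2}$$

Section 3.1 builds two tools from alarms, Section 3.2 uses them to prove Theorem 3.1, and Section 3.3 constructs the alarm. Separate instances of a subprotocol always use independent randomness.

### 3.1 Timers and Scale Estimates

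A *timer* with threshold $\tau$ runs $\mathrm{Alarm}(\tau)$. Whenever the alarm fires, the timer starts a new one on the subsequent updates.

**Lemma 3.3.** *A timer on $f$ starts $O(1+\|f(t)\|^2/\tau)$ alarms by time $t$ in expectation. If $\rho$ is the last start at or before $t$, then $\mathbb E\|f(t)-f(\rho)\|^2\lesssim\tau$.*

*Proof.* Call an alarm *short* if it fires while the vector it has seen has squared norm at most $c\tau$. For a small constant $c$, (A1) shows that each alarm is short with probability at most $1/2$, given its start.

Let $n$ be the number of alarms started in $[u,t]$. All but the last have fired by time $t$. By (1), at most $\|f(t)-f(u)\|^2/(c\tau)$ of those are not short. The expected number of short ones is at most $\mathbb En/2$, so
$$\mathbb En\le2+2\|f(t)-f(u)\|^2/(c\tau).$$
Taking $u=0$ gives the first claim.

For $a\ge1$, the times $u$ with $2^{a-1}\tau<\|f(t)-f(u)\|^2\le2^a\tau$ thus contain $O(2^a)$ starts in expectation. By (A2), each such alarm survives through time $t$ with probability at most $8^{1-a}$. Hence
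$$\mathbb E\|f(t)-f(\rho)\|^2\lesssim\tau+\sum_{a\ge1}2^a\,8^{-a}\,2^a\tau\lesssim\tau.\qquad∎$$

A *scale estimate* for $x$ is a number $\alpha$, initially $1$. We run $\mathrm{Alarm}(\alpha)$ on the updates since $\alpha$ last changed, and double $\alpha$ when it fires.

**Lemma 3.4.** *The expected number of doublings is $O(\log N)$. For an absolute constant $K$ and every $t$ with $x(t)\ne0$, with probability at least $0.99$,*
$$\|x(t)\|^2/K\le\alpha(t)\le K\|x(t)\|^2.$$

*Proof.* By (A1), the alarm with threshold $2^p$ fires by time $t$ with probability $O(\|x(t)\|^2/2^p)$. Since $\|x(t)\|\le N$, summing over $p$ gives the first claim. The same bound gives $\Pr[\alpha(t)>K\|x(t)\|^2]\lesssim1/K$.

Let $G_q$ be the entire vector seen by the alarm with threshold $2^q$, or zero if that alarm never starts. Removing its last update leaves a vector whose squared norm exceeds $\lambda2^q$ with probability at most $\lambda^{-3}$, by (A2). So $\mathbb E\|G_q\|^2\lesssim2^q$, and Minkowski's inequality gives $\mathbb E\|\sum_{q\le p}G_q\|^2\lesssim2^p$. If $\alpha(t)\le2^p$, then $x(t)\le\sum_{q\le p}G_q$ coordinatewise. Markov's inequality now gives $\Pr[\alpha(t)<\|x(t)\|^2/K]\lesssim1/K$. ∎

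### 3.2 The Basic Tracking Scheme

Each site reports its first update to each relation, and the output is $0$ until both relations are nonempty. We maintain scale estimates $\alpha$ for $x$ and $\beta$ for $y$; these process each update first. An *epoch* is a maximal interval on which both are constant. Within an epoch, put
$$z_j=\Big(\frac{x_j}{\sqrt\alpha},\frac{y_j}{\sqrt\beta}\Big),\qquad z=\sum_jz_j,\qquad A=\frac12\begin{pmatrix}0&M\\M^{\mathsf T}&0\end{pmatrix}.$$
The query equals $\sqrt{\alpha\beta}\,\langle Az,z\rangle$.

We split $z$ into increments of geometrically decreasing size and give smaller increments smaller sketches. This organization follows the difference estimators of Woodruff and Zhou [18], used for distributed streams in [13, 16]. Let $L=\lceil2\log(1/\epsilon)\rceil+C_0$ for a large integer constant $C_0$. For $0\le\ell\le L$ set
$$n_\ell=\lceil2^{L-3\ell/2}\rceil,\qquad\sigma_\ell=2^{-\ell/2},\qquad\Delta_\ell=2^{-L/2}\,2^{-(L-\ell)/4}.$$

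Level $\ell$ has a checkpoint time $t_\ell$, a vector $\hat D_\ell$ known to everyone, and a number $e_\ell$ known to the coordinator. With the convention $z_j(t_{-1})=0$, define
$$D_{\ell,j}=z_j(t_\ell)-z_j(t_{\ell-1}),\qquad D_\ell=\sum_jD_{\ell,j}.$$
The output is $\sqrt{\alpha\beta}\sum_\ell e_\ell$.

> **Procedure Refresh($\ell$)**
>
> 1. Set $t_\ell,\dots,t_L$ to the current time. Set $\hat D_a=0$ and $e_a=0$ for $a>\ell$.
> 2. For $r=1,\dots,n_\ell$, take a fresh shared sign vector $\xi_r$. Site $j$ sends $\langle\xi_r,D_{\ell,j}\rangle$, rounded with step $\sigma_\ell/\sqrt k$. The coordinator rounds the sum with step $\sigma_\ell$ and broadcasts the result $c_r$. Everyone sets $\hat D_\ell=n_\ell^{-1}\sum_rc_r\xi_r$.
> 3. Site $j$ sends $\langle AD_{\ell,j},\ \hat D_\ell+2\sum_{a<\ell}\hat D_a\rangle$, rounded with step $\Delta_\ell/\sqrt k$. The coordinator sets $e_\ell$ to the sum.

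An epoch begins with Refresh(0). For each $\ell\ge1$ we then start two timers on the subsequent updates: one on $x$ with threshold $\alpha2^{-\ell}$, and one on $y$ with threshold $\beta2^{-\ell}$. Their tags have $O(L-\ell+1)$ bits. Whenever timers fire, we call Refresh($\ell$) for the smallest level that fired.

Each epoch has a budget of $C_1k2^L$ bits, and no message is allowed to run past that length. When the budget is reached, the coordinator suspends timers and refreshes until the next epoch.

*Proof of Theorem 3.1.* Each epoch costs $O(k2^L)=O(k\epsilon^{-2})$ bits, so Lemma 3.4 gives the communication bound.

For correctness, fix $t$ with $x(t),y(t)\ne0$. Condition on the randomness of the scale estimates, and assume that both satisfy Lemma 3.4 at time $t$. This has probability at least $0.98$. The epoch containing $t$ is now fixed, $\|z(t)\|\lesssim1$, and $\sqrt{\alpha\beta}\le K\|x(t)\|\|y(t)\|$. We first analyze this epoch without its budget.

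At any fixed time $t'\le t$ in the epoch, let $R_\ell=\|z(t')-z(t_\ell)\|$. Then
$$\mathbb ER_\ell^2\lesssim2^{-\ell}\qquad(-1\le\ell\le L). \tag{2}$$
For $\ell\le0$ this follows from $\|z(t)\|\lesssim1$. For $\ell\ge1$ it follows from Lemma 3.3, since $t_\ell$ is no earlier than the last restart of either level-$\ell$ timer.

Given the timers, the $D_\ell$ are fixed and the $\hat D_\ell$ are independent. Given also $\xi_r$, the number $c_r$ has mean $\langle\xi_r,D_\ell\rangle$ and variance at most $\sigma_\ell^2/2$. So, given the timers, $\hat D_\ell$ is unbiased, and for every fixed $w$,
$$\mathbb E\langle\hat D_\ell-D_\ell,w\rangle^2\le(3\|D_\ell\|^2+\sigma_\ell^2)\|w\|^2/n_\ell. \tag{3}$$
This also holds for a level cleared in step 1, where $\hat D_\ell=D_\ell=0$.

*Error at time $t$.* Since $A$ is symmetric,
$$\langle Az(t_L),z(t_L)\rangle=\sum_\ell\Big\langle AD_\ell,\ D_\ell+2\sum_{a<\ell}D_a\Big\rangle.$$
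Changing a level clears all later levels, so each $e_\ell$ is consistent with the current $\hat D_0,\dots,\hat D_\ell$. Apart from the rounding in step 3, $\sum_\ell e_\ell$ therefore differs from the displayed quantity by
$$\sum_a\Big\langle\hat D_a-D_a,\ A\Big(D_a+2\sum_{\ell>a}D_\ell\Big)\Big\rangle.$$
By nonnegativity, $\|D_a\|\le R_{a-1}$ and $\|D_a+2\sum_{\ell>a}D_\ell\|\le2R_{a-1}$. By (2) and (3), the expected absolute value of this sum is at most a constant times
$$\sum_a\frac{\mathbb E[(R_{a-1}+\sigma_a)R_{a-1}]}{\sqrt{n_a}}\lesssim\sum_a2^{-a}\,2^{-L/2+3a/4}\lesssim2^{-L/2}.$$
The rounding in step 3 adds at most $\sum_\ell\Delta_\ell\lesssim2^{-L/2}$ in expectation. Replacing $z(t_L)$ by $z(t)$ adds at most $2\|z(t)\|\,\mathbb ER_L\lesssim2^{-L/2}$. For large $C_0$, Markov's inequality shows that the output errs by more than $\epsilon\|x\|\|y\|$ with probability at most $0.04$.

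*Traffic up to time $t$.* Condition on the timers. By (1), $\sum_j\|D_{\ell,j}\|\le\sqrt k\|D_\ell\|$. Step 2 therefore costs $O(kn_\ell(1+\|D_\ell\|/\sigma_\ell))$ bits in expectation.

Also by (1), $\sum_a(\|D_a\|^2+\sigma_a^2)\lesssim1$. Together with (3), this gives $\mathbb E\langle w,\hat D_\ell+2\sum_{a<\ell}\hat D_a\rangle^2\lesssim\|w\|^2$ for fixed $w$. Step 3 therefore costs $O(k(1+\|D_\ell\|/\Delta_\ell))$ bits in expectation.

Now average over the timers. At a call to Refresh($\ell$) we have $\|D_\ell\|=R_{\ell-1}$. The value of $R_{\ell-1}$ at a given time depends only on timers of smaller levels. So (2) bounds its mean by $O(\sigma_\ell)$ even given that a level-$\ell$ timer fires then. By Lemma 3.3, level $\ell$ has $O(2^\ell)$ alarms and refreshes in expectation. Since $\sigma_\ell/\Delta_\ell=2^{3(L-\ell)/4}$, the expected traffic is at most a constant times
$$k\sum_{\ell=0}^L2^\ell\Big(n_\ell+2^{3(L-\ell)/4}+L-\ell+1\Big)\lesssim k2^L.$$
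For large $C_1$, the budget is reached by time $t$ with probability at most $0.04$. The total failure probability is at most $0.02+0.04+0.04$. ∎

### 3.3 Detecting Change: The $O(k)$-Bit Alarm

We first build a *detector* with threshold $\tau$ that notices growth with some constant probability. Let $s=\tau/k$. Each site cuts its stream into *pieces*. It adds updates to its *open* piece $p_j$, and closes that piece as soon as $\|p_j\|^2\ge s$. Thus
$$f=h+\sum_jp_j,$$
where $h$ is the sum of all closed pieces and every $\|p_j\|^2<s$. We test the two parts separately.

**Closed Pieces.** The sites share a sign vector $\xi$. On closing a piece $g$, a site sends $\langle\xi,g\rangle$ rounded with step $\sqrt s/4$. The detector *signals* if the running sum $S$ of these numbers ever satisfies $|S|\ge\sqrt\tau/8$.

**Open Pieces.** If $s\le1$, open pieces are always empty and this test is omitted. Otherwise we sample pairs of occurrences of the same value. As in [10], a site samples a value at a rate quadratic in its local frequency. However, we cannot afford to transmit the value, its frequency, or the name of another site.

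Take a shared uniform permutation $\pi$ of the sites. For each site $j$, use shared randomness to *mark* each triple $(v,a,b)$ with $v\in[U]$ and integers $1\le b\le a$, independently with probability $1/s$. Give each marked triple an infinite random bit string as its *fingerprint*. The *class* of a triple is $\lfloor\log(a/b)\rfloor$. A triple marked for $j$ is

- *active* while $a\le p_j[v]$, which site $j$ can tell;
- *visible* while $b\le p_{\pi(j)}[v]$, which site $\pi(j)$ can tell.

When a triple becomes active, $j$ sends its class to $\pi(j)$ in unary. Site $\pi(j)$ keeps a prefix of that triple's fingerprint, initially empty. Whenever some visible triple of the same class has a fingerprint extending this prefix, $\pi(j)$ asks $j$ for the next bit. A request names the active triple by its order of activation within the piece, in unary. When $j$ closes a piece, it tells $\pi(j)$ to discard all prefixes.

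A triple that is both active and visible causes an endless exchange. This is intended, because the alarm will fire once it has used too many bits.

**Lemma 3.5.** *Fix $t$, and let $F=\|f(t)\|^2$.*

*(i) There is an event $\mathcal E$ of probability $O(F/\tau)$ outside which the detector has not signalled by time $t$. The number $B$ of bits sent by time $t$ satisfies $\mathbb E[B;\ \text{not }\mathcal E]\lesssim kF/\tau$.*

*(ii) If $F\ge\tau$, then with probability at least an absolute constant $c_0>0$, the detector has signalled or entered an endless exchange by time $t$.*

*Proof of (i).* The rounding errors in $S$ form a martingale. Each closed piece has squared norm at least $s$ and adds variance at most $s/64$. The total variance, given $\xi$, is thus at most $\|h\|^2/64$. Lemma 2.1 and Doob's inequality give $\mathbb E\max S^2\lesssim F$, so a signal has probability $O(F/\tau)$. Closing a piece $g$ costs $O(1+\|g\|/\sqrt s)=O(\|g\|^2/s)$ bits in expectation. By (1), these costs sum to $O(F/s)=O(kF/\tau)$.

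For the second test, stop the stream at $t$. The *lifetime* of a piece is the set of times after whose update it is open. Identify each piece with its last open value, which has squared norm below $s$. For a piece $g$ of site $j$, let $r_g\ge1$ count the pieces $g'$ of $\pi(j)$ whose lifetimes meet that of $g$. Define two sets of triples, marked or not:
$$\mathcal A_g=\{(v,a,b):a\le g[v]\},\qquad\mathcal B_g=\{(v,a,b):b\le g'[v]\text{ for some such }g'\}.$$

Let $\mathcal E$ be the event that the detector signals, or that some $\mathcal A_g\cap\mathcal B_g$ contains a triple marked for the site of $g$. We have $|\mathcal A_g\cap\mathcal B_g|\le\sum_{g'}\langle g,g'\rangle$. Writing $f_j$ for the local vectors, the second possibility has probability at most
$$\frac1s\,\mathbb E_\pi\sum_j\langle f_j(t),f_{\pi(j)}(t)\rangle=\frac F{ks}=\frac F\tau.$$

Now fix $\pi$. Since $\sum_{a\le u}a\le u^2$, the number of class-$\gamma$ triples is at most $2^{-\gamma}\|g\|^2$ in $\mathcal A_g$, and at most $2^\gamma r_gs$ in $\mathcal B_g$. Also $|\mathcal A_g|\le\|g\|^2<s$.

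Condition on a class-$\gamma$ triple $w\in\mathcal A_g$ being marked. The number $\nu$ of marked triples in $\mathcal A_g$ then has mean at most $2$. Let $\lambda$ be the length of the longest prefix that the fingerprint of $w$ shares with that of a marked class-$\gamma$ triple in $\mathcal B_g\setminus\mathcal A_g$, or $0$ if there is none. It is independent of $\nu$. With $n$ competing fingerprints, its mean is at most $\sum_{i\ge1}\min(1,n2^{-i})\le2+\log(1+n)$. By Jensen's inequality,
$$\mathbb E\lambda\le2+\log(1+2^\gamma r_g)\lesssim\gamma+r_g.$$

Outside $\mathcal E$, the traffic for $w$ is $O(\gamma+\nu(1+\lambda))$ bits. The expected traffic for $g$ outside $\mathcal E$ is therefore at most a constant times
$$\sum_{\gamma\ge0}\frac{2^{-\gamma}\|g\|^2}s(\gamma+r_g)\lesssim\frac{r_g\|g\|^2}s\le\frac{\|g\|^2}s+(r_g-1).$$
The first terms sum to at most $F/s$ by (1). Lifetimes at one site are disjoint and $\pi$ is a permutation, so $\sum_g(r_g-1)$ is at most the number of closed pieces. This is also at most $F/s$.

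*Proof of (ii).* At time $t$, either $h$ or $p=\sum_jp_j$ has norm at least $\sqrt\tau/2$.

Suppose $h$ does. By the Paley–Zygmund inequality, $|\langle\xi,h\rangle|\ge\|h\|/2$ with probability at least $3/16$. Given $\xi$, Chebyshev's inequality bounds the rounding error by $\|h\|/4$ with probability at least $3/4$. When both hold, $|S|\ge\sqrt\tau/8$.

Suppose $p$ does. Let $n_{jj'}$ count the triples with $a\le p_j[v]$ and $b\le p_{j'}[v]$. Then
$$n_{jj'}\le\langle p_j,p_{j'}\rangle<s,\qquad n_{jj'}+n_{j'j}\ge\langle p_j,p_{j'}\rangle.$$
So $Y=\sum_jn_{j\pi(j)}$ has mean $\mu\ge\|p\|^2/(2k)\ge s/8$, and
$$\mathbb EY^2\le s\mu+\frac{(k\mu)^2}{k(k-1)}\le10\mu^2.$$
By Paley–Zygmund, $Y\ge s/16$ with probability at least $1/40$. In that case, one of these $Y$ triples is marked with probability at least $1-e^{-1/16}$. Such a triple is both active and visible. ∎

*Proof of Theorem 3.2.* Choose a constant $n$ with $(1-c_0)^n\le1/8$. For every $i\ge0$, run $n(i+1)$ independent detectors with threshold $2^i\tau$, using tags of $O(i+1)$ bits. Fire as soon as a detector signals or the total traffic reaches $k$ bits. Any single message is cut off at $k$ bits. Including the final broadcast, the cost is $O(k)$.

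For (A1), let $F=\|f(t)\|^2$ and imagine that the detectors are never stopped. Some event $\mathcal E$ occurs with probability $\lesssim\sum_i(i+1)2^{-i}F/\tau\lesssim F/\tau$. Outside these events, the expected tagged traffic is $\lesssim\sum_i(i+1)^22^{-i}kF/\tau\lesssim kF/\tau$. Markov's inequality gives (A1).

The bound (A2) is trivial for $F<\tau$. If $2^i\tau\le F<2^{i+1}\tau$, Lemma 3.5(ii) shows that the alarm survives with probability at most $8^{-(i+1)}\le(\tau/F)^3$. ∎

## 4 Extensions

**Other Join Predicates.** Suppose each value of either relation matches at most $d$ values of the other, as in a band join on timestamps. The $0/1$ matrix of the predicate has spectral norm at most $d$. Theorem 3.1 then tracks the join size with error $\epsilon d\|x\|\|y\|$ at the same cost.

**Higher Confidence.** For $\delta\le1/10$, the median of $O(\log(1/\delta))$ copies fails at a fixed time with probability at most $\delta$. Including tags, the cost grows by a factor $O(\log(1/\delta)\log\log(1/\delta))$. If $N$ is known, replacing $\delta$ by $\delta/N$ gives correctness at all times simultaneously.

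**Removing Shared Randomness.** If $N$ and $U$ are known, Newman's argument [14] applies. There are at most $(2kU+1)^N$ streams, and the cost never exceeds $O(Nk\epsilon^{-2})$. By Hoeffding's inequality, some list of $O(N^3\log(kU))$ random strings preserves every success probability to within $0.01$ and every expected cost to within $O(k\epsilon^{-2})$. Broadcasting a random index into this list adds $O(k\log N+k\log\log(kU))$ bits.

## 5 Lower Bounds

Both bounds concern self-joins, and hence also apply to joins. Throughout this section, for suitable absolute constants $\epsilon_0$ and $C$, we assume
$$\epsilon\le\epsilon_0,\qquad N\ge(k/\epsilon)^3,\qquad U\ge(k\epsilon^{-1}\log N)^C. \tag{4}$$
Put $\Lambda=\lfloor\log(\epsilon^2N/k^2)\rfloor$, which is $\Theta(\log N)$.

Information is measured in nats. Let $d(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Let $\mathrm{JS}(P,Q)$ be the mutual information between a fair bit and a sample drawn from $P$ or $Q$ according to that bit. We use these standard facts:

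- $d^2$ is jointly convex and subadditive over products.
- $\mathrm{TV}\le d$, $\ d^2\le\mathrm{KL}$, and $d^2/4\le\mathrm{JS}\le d^2$.
- For independent $W_i$, $\ \sum_iI(W_i;\Pi)\le I(W;\Pi)\le\sum_iI(W_i;\Pi\mid W_{-i})$.

### 5.1 General Protocols

**Theorem 5.1.** *Under (4), every protocol that $\epsilon$-tracks the self-join sends $\Omega(k\epsilon^{-2}\log N)$ bits in expectation on some stream of at most $N$ insertions.*

Our instance follows Woodruff and Zhang [17], who compose a Gap-Hamming-type problem with multi-party disjointness. We give a full proof in a form that can be repeated at every scale. In place of the information bound of [7], we use the following lemma. Measuring a protocol by the variance it leaves is an idea from [4, 15].

**Lemma 5.2.** *Let $X,Y$ be independent and uniform in $\{0,1\}^m$, and suppose they are also independent given $V$. For every fixed vector $u$,*
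$$16\,\mathbb E\,\mathrm{Var}(\langle X+u,Y+u\rangle\mid V)\ge0.09m-2I(X,Y;V).$$

*Proof.* Fix a value of $V$. Let $\Sigma_X$ be the conditional covariance of $2X$, and write the conditional entropy of $X$ as $m\ln2-\kappa_X$. Define $\Sigma_Y,\kappa_Y$ likewise. By conditional independence, $16$ times the variance equals $\mathrm{tr}(\Sigma_X\Sigma_Y)$ plus two nonnegative quadratic forms in the means.

Adding independent uniform noise on $[-1,1]^m$ to $2X$ gives a vector with differential entropy $2m\ln2-\kappa_X$ and covariance $\Sigma_X+I/3$. Gaussians maximize entropy for a given covariance, so
$$\det(\Sigma_X+I/3)\ge\big(8/(\pi e)\big)^me^{-2\kappa_X},$$
and similarly for $Y$. Apply the AM–GM inequality to the eigenvalues of the product, and use $(8/(\pi e))^2>0.877$:
$$\mathrm{tr}\big((\Sigma_X+I/3)(\Sigma_Y+I/3)\big)\ge0.877m\,e^{-2(\kappa_X+\kappa_Y)/m}\ge0.877m-2(\kappa_X+\kappa_Y).$$
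Each covariance has trace at most $m$, so the left side is at most $\mathrm{tr}(\Sigma_X\Sigma_Y)+7m/9$. Finally, $\mathbb E(\kappa_X+\kappa_Y)=I(X,Y;V)$. ∎

*Proof of Theorem 5.1.* By taking the median of constantly many copies, assume the failure probability is a small constant $\delta_0$. Let $m=\lfloor c/\epsilon^2\rfloor$ for a small constant $c\le1$. Let $q$ be the largest power of two with $2q\le k$, and use two groups of $q$ sites.

*The stream.* There are phases $p=0,\dots,\Lambda-1$. Each phase has $m$ blocks, and all blocks have disjoint domains of equal size. For block $i$, draw a uniform value $Z_i$ and fair bits $X_i,Y_i$. Each of the $2q$ sites draws a list of $q$ independent uniform values from the block. If $X_i=1$, each site of the first group overwrites an independently chosen uniform position of its list with $Z_i$. If $Y_i=1$, each site of the second group does the same.

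In phase $p$ the sites receive their lists one site after another, with every entry inserted $2^p$ times. The total length is at most $2q^2m2^\Lambda\le N$. By (4), accidental coincidences of values have total probability at most $\delta_0$. Without them, phase $p$ contributes $4^pG$ to the self-join, where
$$G=2q^2m+(q^2-q)\sum_i(X_i+Y_i)+2q^2\langle X,Y\rangle\le6q^2m.$$

Fix a phase. Let $R$ consist of all protocol randomness and all earlier inputs. Let $\Pi$ list the messages of this phase in order, with a marker at the end of each site's input. Senders and recipients are determined by $R$ and the preceding part of $\Pi$. So if the phase costs $B$ bits in expectation, then $H(\Pi\mid R)\lesssim B+k$. Given $R$, the inputs producing a given $\Pi$ form a product set across sites. It suffices to prove $H(\Pi\mid R)\gtrsim qm$: for small $\epsilon_0$ this gives $B\gtrsim km$, and we then sum over phases.

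*The transcript reveals much about $X,Y$.* Subtract the earlier phases from the output and divide by $4^p$. This gives a function of $(\Pi,R)$ that is within $8\epsilon q^2m$ of $G$ with probability at least $1-2\delta_0$.

The variable $G$ is a sum of $m$ independent terms of range at most $4q^2$, so $\mathbb E(G-\mathbb EG)^4\lesssim q^8m^2$. Clip the estimate to $\mathbb EG\pm Tq^2\sqrt m$. Its mean squared error is then
$$\lesssim q^4m\,(\epsilon^2m+\delta_0T^2+T^{-2}),$$
where the three terms account for success, failure and clipping. Choose $T$, then $\delta_0$ and $c$, to make this error at most $q^4m/100$.

Up to an additive constant, $G=2q^2\langle X+u,Y+u\rangle$ for a fixed $u$. By the product property, $X$ and $Y$ are independent given $(\Pi,Z,R)$. Lemma 5.2 yields
$$I(X,Y;\Pi\mid Z,R)\ge m/40. \tag{5}$$

*This information is expensive.* Fix a block $i$, and condition on $Z_i$ and $\mathcal C=(R,Z_{-i},X_{-i},Y_{-i})$. Let $P_S$ be the law of $\Pi$ when exactly the sites in $S$ overwrite a position in block $i$. For disjoint $S,S'$, the product property gives $P_SP_{S'}=P_\emptyset P_{S\cup S'}$ pointwise. Hence $d(P_S,P_{S'})=d(P_\emptyset,P_{S\cup S'})$, the cut-and-paste identity of [3].

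We now repeat an argument of Jayram [12]. Let $|S|$ be a power of two, and let $a_r$ be the average of $d^2(P_\emptyset,P_{S'})$ over the $r$-subsets $S'$ of $S$. Euclidean vectors satisfy
$$\sum_{1\le l<l'\le n}\|v_l-v_{l'}\|^2\le n\sum_{l=1}^n\|v_l-v_0\|^2.$$
Applying this to a random partition of $S$ into $n=|S|/r$ parts gives $a_{2r}\le2a_r\,n/(n-1)$. Since $\prod_{l\ge1}(1-2^{-l})^{-1}<4$,
$$d^2(P_\emptyset,P_S)\le4\sum_{j\in S}d^2(P_\emptyset,P_{\{j\}}).$$
Apply this to each group and to their union. With $\mathrm{JS}\le d^2$ and the triangle inequality, we get
$$I(X_i;\Pi\mid\mathcal C,Z_i,Y_i)+I(Y_i;\Pi\mid\mathcal C,Z_i,X_i)\lesssim\mathbb E\sum_jd^2(P_\emptyset,P_{\{j\}}).$$

The law $P_\emptyset$ does not depend on $Z_i$. The law $P_{\{j\}}$ is the average, over the $q$ positions of site $j$, of the law under $X_i=Y_i=0$ given that the position holds $Z_i$. Let $W_i$ denote all lists of block $i$. Convexity, $d^2\le\mathrm{KL}$ and independence of the list entries bound the last expectation by
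$$\frac1q\,I(W_i;\Pi\mid\mathcal C,X_i=Y_i=0)\le\frac4q\,I(W_i;\Pi\mid R,Z,X,Y).$$
The $W_i$ are independent given $(R,Z,X,Y)$. Summing over $i$ gives $I(X,Y;\Pi\mid Z,R)\lesssim H(\Pi\mid R)/q$. With (5), this proves $H(\Pi\mid R)\gtrsim qm$. ∎

### 5.2 Protocols Without Feedback

**Theorem 5.3.** *Under (4), every protocol that $\epsilon$-tracks the self-join, and in which the coordinator sends no messages, sends $\Omega(k\epsilon^{-2}\log(1/\epsilon)\log N)$ bits in expectation on some stream of at most $N$ insertions.*

A site that hears nothing must describe its recent updates at every time scale. We show that the costs of these descriptions add up. The argument is similar in spirit to the multi-scale space bound of Braverman and Zamir [5].

*Proof.* Let $q=k-1$, and let $m$ be the largest power of four with $m\le1/(16\epsilon^2)$. In phase $p<\Lambda$, each site $j\le q$ receives $m$ *slots* of $q$ independent uniform values from $[U]$, each inserted $2^p$ times. Let $R$ be all protocol randomness. Let $T_j$ list the messages of site $j$, with a marker after each slot. It depends only on $R$ and the site's own stream. If $B$ is the expected total cost, then
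$$\sum_jH(T_j\mid R)\lesssim B+qm\Lambda.$$

Fix $j$ and $p$. Let $S$ be a uniform position among the $qm$ positions of this site and phase, and let $V$ be the value there. For $0\le a\le\log m$, let $W_a$ be the dyadic interval of $2^a$ slots containing $S$. Put $J_a=I(V;T_j\mid R,W_a)$. Since $V$ is independent of $(R,S)$, and $(T_j,R)$ is independent of $S$,
$$J_{a-1}-J_a=I(V,T_j,R;\,W_{a-1}\mid W_a).$$

For an interval $W$ of $2^a$ slots, cut $T_j$ at the midpoint of $W$ to obtain $T'$. Let $P_W^1$ and $P_W^0$ be the laws of $(V,T',R)$ when $S$ lies in the left and right halves of $W$, respectively. Under $P_W^0$, $V$ is independent of the stream seen so far. Under $P^1_W$, $V$ is a uniform value planted at a uniform position of the left half. By data processing,
$$J_{a-1}-J_a\ge\tfrac14\,\mathbb E_W\,d^2(P_W^0,P_W^1).$$
The sum over $a$ telescopes to at most $J_0\le I(V;T_j\mid R,S)$. By independence of the values, these quantities sum over phases to at most $H(T_j\mid R)/(qm)$. Hence there are a phase $p$ and intervals $W^{(j)}$ within it such that
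$$\sum_{j\le q}d^2\big(P^0_{W^{(j)}},P^1_{W^{(j)}}\big)\lesssim\frac{B+qm\Lambda}{qm\Lambda\log m}. \tag{6}$$

Consider two experiments with a common uniform value $V$. In both, sites $1,\dots,q$ in turn receive their streams up to the midpoints of their intervals. Site $k$ then receives $Q=2^pq\sqrt m$ copies of $V$. In the second experiment only, $V$ is also planted at an independent uniform position in the left half of each $W^{(j)}$. Both streams have length at most $N$.

Given $(V,R)$, the sites' messages are independent, and those of site $k$ are the same in both experiments. So $d^2$ between the coordinator's two views is at most the left side of (6).

Accidental coincidences have probability at most $0.01$. Without them, the first experiment has a fixed self-join size $F\le\frac43\,4^pq^2m+Q^2=\frac73Q^2$. The second has size at least $F+2Qq2^p=F+2Q^2/\sqrt m$. The ratio is at least $1+24\epsilon/7>(1+\epsilon)/(1-\epsilon)$. The output therefore distinguishes the experiments, and the views have total variation distance at least $0.78$. By (6), $B+qm\Lambda\gtrsim qm\Lambda\log m$, which proves the theorem for small $\epsilon_0$. ∎

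## 6 Conclusions

Under (4), tracking a join or self-join over insertion-only streams, with constant confidence at each fixed time, costs $\Theta(k\epsilon^{-2}\log N)$ bits in expectation. Reaching this bound requires messages from the coordinator. We leave open whether it can be reached with sketch-sized memory at the sites, and what the exact cost is without feedback or with correctness at all times simultaneously.
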